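\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf A Smoothness Threshold for Posterior Consistency of Dependent Quantile Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit process of dependent quantile pyramids is a prior for a complete family of non-crossing quantile regression curves. For common choices of its parameters, the conditional distributions it generates are singular, so Schwartz's consistency theorem does not apply. We show that a continuous covariate can make the posterior consistent nonetheless. Suppose that the first split is driven by a Mat\'ern process of smoothness $s_0$ and the others by Mat\'ern processes of smoothness $s$, and that the beta parameters at depth $m$ are at least of order $2^{-\gamma m}$. If $1/s_0>1/d+\gamma/s$, where $d$ is the dimension of the covariate, the posterior is consistent for all quantile curves at once. The truth must have a conditional density with finite entropy and a finite fourth moment, and the covariate a bounded density with all moments finite. No smoothness of the truth is needed. If $s_0\le s$ and the inequality is strictly reversed, some prior in the class is inconsistent at standard normal data. In that region, for finite $s$ and constant or geometrically decaying parameters, the Bayes factor also selects a false normal model that is close enough to the truth.
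\end{abstract}

\section{Introduction}

\subsection{Simultaneous Quantile Regression}
Quantile regression (QR), introduced by Koenker \& Bassett (1978), describes how each part of a response distribution moves with a covariate. Curves fitted one level at a time may cross, and a Bayesian remedy is to place a single prior on all of them. Hjort \& Walker (2009) proposed the \emph{quantile pyramid} for one distribution. It draws the median, then the quartiles, and so on, in the manner of Dubins \& Freedman (1967). Rodrigues et al.\ (2019) used pyramids for linear QR.

An \& MacEachern (2023) replaced each random split by a transformed Gaussian process on the covariate space. The result is a \emph{process of dependent quantile pyramids} (DQP), whose curves are nonlinear and never cross. They proved that the process exists when the splitting continues indefinitely. Their paper does not address whether its posterior finds the true curves.

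\subsection{Posterior consistency}
Consistency cannot be taken for granted in nonparametric Bayesian models (Diaconis \& Freedman 1986). The usual route is the theorem of Schwartz (1965), which requires prior mass on every Kullback--Leibler neighborhood of the truth. Hjort \& Walker (2009) verified this requirement without covariates, for pyramids whose splits have summable standard deviations over the levels. Rodrigues et al.\ (2019) and Yang \& Tokdar (2017) proved consistency for linear QR. Pati et al.\ (2013) treated covariate-dependent kernel mixtures. In all of these models the random distributions have densities.

A pyramid with bounded beta parameters has no density. This includes the uniform splits that Hjort \& Walker suggest as a noninformative choice. It also includes the parameters used by An \& MacEachern, when continued to all levels. Such a prior gives probability zero to every Kullback--Leibler neighborhood of every conditional density.

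The classical results that avoid densities concern tail-free priors (Freedman 1963, Fabius 1964). They rely on a fixed partition of the response space, whereas a pyramid has a random one. Camerlenghi et al.\ (2022) study non-dominated models for exchangeable data under a continuity assumption on the posterior. We follow Barron (1988), who showed that Schwartz's requirement can be replaced by a lower bound on the marginal likelihood. The difficulty is to obtain that bound when no distribution in the model has a likelihood.

\subsection{Our contribution}
We prove three results.

First, the DQP posterior is consistent when $1/s_0>1/d+\gamma/s$, with $s_0$, $s$ and $\gamma$ as in the abstract. This holds for continuous covariates and for true conditional densities that satisfy only integrability conditions. Predictive densities converge as well, in the Ces\`aro sense, even if every draw from the posterior is singular.

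Second, the threshold cannot be moved. If $s_0\le s$ and the inequality is strictly reversed, we construct a prior in the class whose median curve is inconsistent when the data come from the normal model at its center.

Third, the threshold matters for individual priors and not only for the worst one. Take a dyadic pyramid with constant or geometrically decaying parameters, $s_0\le s<\infty$, and a uniform covariate. On one side of the threshold the Bayes factor against the normal model detects every alternative covered by our first result. On the other side it misses every alternative sufficiently close to that model.

The mechanism is the following. Given its values at the other design points, the first Gaussian process is still uncertain at $X_i$ by about $n^{-s_0/d}$. This uncertainty moves all the quantiles at $X_i$ together. In the marginal likelihood it acts as a smoothing kernel, applied separately to each observation. The pyramid therefore needs to resemble a density only down to its first $N=n^{s_0/d}$ cells. Keeping one of those splits near its center has log prior probability of order $-N^{\gamma d/s}$. The total cost $N^{1+\gamma d/s}$ is $o(n)$ precisely under our condition.

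Section~\ref{sec:model} defines the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:prior} draws consequences for prior specification, and Section~\ref{sec:discussion} describes what remains open.

\section{The Limit Process of Dependent Quantile Pyramids}\label{sec:model}

\subsection{The Pyramid}
The nodes of the pyramid are finite binary words $\epsilon$. The depth of $\epsilon$ is its length $|\epsilon|$, and the root is the empty word $\emptyset$. Starting from $I_\emptyset=[0,1]$, each interval $I_\epsilon$ of quantile levels is divided at a fixed interior point $\tau_\epsilon$ into $I_{\epsilon0}$ and $I_{\epsilon1}$. We assume that $\tau_\epsilon$ is the midpoint for all but finitely many $\epsilon$. The pyramid is \emph{dyadic} if there are no exceptions.

For $x\in\R^d$, the \emph{cells} $C_{x,\epsilon}$ are built in the same way from $C_{x,\emptyset}=[0,1]$, with the left child taking a random fraction $V_{x,\epsilon}\in(0,1)$ of its parent. The dividing point is $Q_x(\tau_\epsilon)$. We set $Q_x(\tau)=\sup\{Q_x(\tau_\epsilon):\tau_\epsilon\le\tau\}$ for $0<\tau<1$. This function is strictly increasing. The \emph{$m$-level density} at $x$ spreads mass $|I_\epsilon|$ uniformly over each cell $C_{x,\epsilon}$ of depth $m$.

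\subsection{Canonical Construction}
Following An \& MacEachern (2023), let
\[
V_{x,\epsilon}=\psi_\epsilon(Z_{x,\epsilon}),\qquad \psi_\epsilon=\Psi_\epsilon^{-1}\circ\Phi .
\]
Here $\Phi$ is the standard normal cdf, $\Psi_\epsilon$ is the beta$(a_\epsilon,b_\epsilon)$ cdf, and the $Z_{\cdot,\epsilon}$ are independent centered stationary Gaussian processes with unit variance. We assume that $b_\epsilon=a_\epsilon$ for all but finitely many $\epsilon$, and that
\begin{equation}\label{eq:a}
a_\epsilon\ge c_0\,2^{-\gamma|\epsilon|}\quad\text{for all }\epsilon,
\end{equation}
for some $c_0\in(0,1]$ and $\gamma\ge0$. No upper bound is imposed. A non-binary split built from beta variates is a succession of binary splits, so any finite general pyramid built that way can serve as the top of ours.

A process has \emph{smoothness} $s\in(0,\infty)$ if it has a Mat\'ern correlation function, with spectral density proportional to $(r^{-2}+\|\omega\|^2)^{-s-d/2}$ for some range $r>0$. The exponential correlation function has $s=1/2$. We assign $s=\infty$ to the Gaussian correlation function and put $1/\infty=0$. The root process has smoothness $s_0$. All other nodes share one correlation function, of smoothness $s$.

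\begin{remark}
If $\sup_\epsilon a_\epsilon<\infty$, the distribution with quantile function $Q_x$ is almost surely singular, for each $x$. Its Hellinger affinity with Lebesgue measure is at most $\sum_{|\epsilon|=m}(|I_\epsilon||C_{x,\epsilon}|)^{1/2}$. The mean of this sum tends to zero, because $\EE(2V_{x,\epsilon})^{1/2}$ is bounded away from one at the symmetric nodes.
\end{remark}

\subsection{The Response Space and the Posterior}
The QR curves and the observations are
\[
Q^{\R}_x(\tau)=\mu_x+\sigma_x\Phi^{-1}(Q_x(\tau)),\qquad Y_i=Q^{\R}_{X_i}(U_i),
\]
where the $X_i\sim G$ and the uniform variables $U_i$ are independent of each other and of the parameters. The trend is $\mu_x=(1,x^\top)\beta$. The vector $\beta$ is either fixed or has a normal prior, independent of the pyramid. The scale $\sigma_x$ is a fixed measurable function, bounded away from zero and infinity. For a given $\beta$, the \emph{uniform scale} replaces $Y_i$ by $\Phi((Y_i-\mu_{X_i})/\sigma_{X_i})$.

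Write $\PP$ for the joint law of parameters and data, $D_n=(X_i,Y_i)_{i\le n}$ for the data, and $\Pi(\cdot\mid D_n)$ for any version of the posterior. Under the true law $P_0$, the pairs are independent, $X_i\sim G$, and $Y_i$ has conditional density $f_0(\cdot\mid x)$ with cdf $F_{0,x}$. We measure the error of all curves together by
\[
\Delta=\int\sup_{0<\tau<1}\big|F_{0,x}(Q^{\R}_x(\tau))-\tau\big|\,dG(x).
\]

\section{Theoretical Results}\label{sec:theory}
Appendix A collects notation and cited facts. All proofs are in Appendix B.

\subsection{The Marginal Likelihood of a Singular Model}
Although the model need not have densities, its marginal law does. Work on the uniform scale, and let $S_i\in(0,1)$ be the value that $Y_i$ would take if the root fraction were $1/2$. With $\Lambda(u)=2\min(u,1-u)$,
\begin{equation}\label{eq:root}
Y_i=S_i+(V_{X_i,\emptyset}-\tfrac12)\Lambda(S_i).
\end{equation}
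The root fraction that carries $u$ to $y$ is thus $v(u,y)=\tfrac12+(y-u)/\Lambda(u)$.

\begin{lemma}\label{lem:marginal}
Given distinct $X_1,\ldots,X_n$, the responses have a density $p_n$ under $\PP$. For fixed $\beta$, on the uniform scale,
\begin{equation}\label{eq:pn}
p_n(y_1,\ldots,y_n)=\EE\left[\frac{h\big(v(S_1,y_1),\ldots,v(S_n,y_n)\big)}{\prod_i\Lambda(S_i)}\,\middle|\,X_1,\ldots,X_n\right],
\end{equation}
where $h$ is the joint density of the $V_{X_i,\emptyset}$, taken to be zero outside $(0,1)^n$.

Let $G$ be atomless, and put $L_n=p_n(Y_1,\ldots,Y_n)/\prod_if_0(Y_i\mid X_i)$. For every parameter event $B$, data event $A$ and $t>0$,
\begin{equation}\label{eq:barron}
E_0\big[\Pi(B\mid D_n)\,1_A\,1\{L_n\ge t\}\big]\le\PP(A\cap B)/t .
\end{equation}
\end{lemma}

Inequality (\ref{eq:barron}) is the argument of Barron (1988). The next lemma extracts independent noise from a Gaussian process. It is a matrix form of local nondeterminism (Pitt 1978), and the case of equal $\rho_i$ is a standard bound in scattered data interpolation (Schaback 1995).

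\begin{lemma}\label{lem:noise}
Let $\Sigma$ be the covariance matrix at $x_1,\ldots,x_n$ of a process of smoothness $s<\infty$. If $0<\rho_i\le\min(1,\min_{j\ne i}\|x_i-x_j\|)$, then $\Sigma\succeq c\,\mathrm{diag}(\rho_i^{2s})$, where $c>0$ depends only on the correlation function.
\end{lemma}

We also need to know how the beta transformation stretches the Gaussian scale.

\begin{lemma}\label{lem:link}
Let $\psi=\Psi^{-1}\circ\Phi$, with $\Psi$ a beta cdf.
\begin{enumerate}
\item[(a)] The maps $\Phi^{-1}\circ\psi$ and $\psi$ are Lipschitz.
\item[(b)] For beta$(a,a)$ and $t\le1/2$, the bound $|z|\le t\min(a,1)$ implies $|\psi(z)-\frac12|\le t$. If $a\le1$, then $\psi$ is $(1/a)$-Lipschitz.
\item[(c)] For beta$(a,a)$ with $a\le\bar a$, if $\psi(z)\in[\eta,1-\eta]$, then $|z|\le C_{\bar a,\eta}\,a\,|\psi(z)-\frac12|$.
\end{enumerate}
\end{lemma}

The central step is a lower bound for $p_n$ under the condition
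\begin{equation}\label{eq:threshold}
\frac1{s_0}>\frac1d+\frac\gamma s .
\end{equation}

\begin{lemma}\label{lem:lower}
Assume (\ref{eq:a}) and (\ref{eq:threshold}), fix $\beta$, and work on the uniform scale. Let $G$ have a bounded density and finite moments of all orders. If the true conditional density $f$ satisfies $E_0\log^+f(Y\mid X)<\infty$ and $E_0\log^2\Lambda(Y)<\infty$, then, $P_0$-almost surely,
\[
\liminf_n\ n^{-1}\log p_n(Y_1,\ldots,Y_n)\ge E_0\log f(Y\mid X).
\]
\end{lemma}

\subsection{Consistency of the Posterior}
Combining Lemma~\ref{lem:lower} with tests for a single quantile curve gives the main result. Let $\hat f_i(y\mid x)=p_i/p_{i-1}$ be the predictive density based on $D_{i-1}$.

\begin{theorem}\label{thm:consistency}
Let the prior be as in Section~\ref{sec:model}, and assume (\ref{eq:threshold}). Suppose that $G$ has a bounded density on $\R^d$ and finite moments of all orders, that $E_0\log^+f_0(Y\mid X)<\infty$, and that $E_0Y^4<\infty$. Then the following hold $P_0$-almost surely.
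\begin{enumerate}
\item[(a)] $n^{-1}\log L_n\to0$.
\item[(b)] For every $\delta>0$, $\Pi(\Delta>\delta\mid D_n)\to0$ exponentially fast.
\item[(c)] $n^{-1}\sum_{i\le n}\iint(\hat f_i^{1/2}-f_0^{1/2})^2\,dy\,dG(x)\to0$.
\end{enumerate}
Parts (a) and (b) also hold for finite DQPs with any deterministic number of levels $M_n\to\infty$, obtained by setting $V_{x,\epsilon}=1/2$ for $|\epsilon|\ge M_n$.
\end{theorem}

If the true $\tau$-quantile is unique for $G$-almost every $x$, part (b) implies that the posterior of the $\tau$-quantile curve concentrates at the true curve, in the sense of convergence in $G$-measure.

\subsection{Failure Beyond the Threshold}
We now suppose that
\begin{equation}\label{eq:reverse}
s_0\le s\qquad\text{and}\qquad\frac1{s_0}<\frac1d+\frac\gamma s .
\end{equation}
Throughout this subsection the pyramid is dyadic with $b_\epsilon=a_\epsilon$, $G$ is uniform on $[0,1]^d$, $\mu_x=0$ and $\sigma_x=1$. The first theorem shows that the threshold is sharp for the class (\ref{eq:a}).

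\begin{theorem}\label{thm:inconsistency}
Assume (\ref{eq:reverse}), and let $Y$ be standard normal and independent of $X$. There are parameters $a_\epsilon$, satisfying (\ref{eq:a}) for some $c_0>0$, and sample sizes $n_j\to\infty$ such that
\[
E_0\,\Pi\left(\int F_{0,x}\big(Q^{\R}_x(\tfrac12)\big)\,dx<\tfrac14\ \middle|\ D_{n_j}\right)\to1 .
\]
\end{theorem}

At these sample sizes the posterior is nearly certain of a median curve that has less than a quarter of the population below it. The parameters in this example differ between the two halves of the pyramid. The next theorem concerns regular parameters. Let $\mathrm{BF}_n=p_n(Y_1,\ldots,Y_n)/\prod_i\phi(Y_i)$ be the Bayes factor of the DQP against the standard normal model, whose density is $\phi$. Put $K(f_0)=E_0\log\{f_0(Y\mid X)/\phi(Y)\}$.

\begin{theorem}\label{thm:bf}
Let $s_0\le s<\infty$ and $a_\epsilon=a_{|\epsilon|}$. Suppose either that $a_l$ is constant and $\gamma=0$, or that $a_{l+1}/a_l\to2^{-\gamma}$ with $\gamma>0$.
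\begin{enumerate}
\item[(a)] Under (\ref{eq:threshold}), $n^{-1}\log\mathrm{BF}_n\to K(f_0)$ almost surely, for every $f_0$ as in Theorem~\ref{thm:consistency}.
\item[(b)] Under (\ref{eq:reverse}), there is $c>0$ such that, for every $f_0$ with $K(f_0)<c$, almost surely $\mathrm{BF}_n<e^{-cn}$ for all large $n$.
\end{enumerate}
\end{theorem}

In case (b), any positive prior weight on the normal model makes the posterior converge to that model whenever $K(f_0)<c$, even if the model is false. Freedman \& Diaconis (1983) found an analogous effect for mixtures of a point mass and a tail-free prior on the integers.

\section{Prior Specification}\label{sec:prior}
On the dyadic tree, the parameters of An \& MacEachern (2023) are $(m+5)^22^{-m}$ at level $m=|\epsilon|+1$, so that $\gamma=1$. They use the Gaussian correlation function in their simulations and the exponential one in their application. The table lists what our theorems give for these and related choices, under the assumptions of each theorem.

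\begin{center}\small
\begin{tabular}{llll}
\hline
Beta parameters & Root & Other nodes & Conclusion\\
\hline
bounded below & exponential & exponential & consistent, any $d$\\
bounded below & Mat\'ern, $s<d$ & same as root & consistent\\
constant & Mat\'ern, $d<s<\infty$ & same as root & Bayes factor fails\\
$(m+5)^22^{-m}$ & exponential & exponential & Bayes factor fails, any $d$\\
$(m+5)^22^{-m}$ & $s_0<d/(2d+1)$ & exponential & consistent\\
$(m+5)^22^{-m}$ & exponential & Gaussian & consistent, any $d$\\
\hline
\end{tabular}
\end{center}

The last row gives a simple rule. With an exponential correlation function at the root and a Gaussian one elsewhere, (\ref{eq:threshold}) holds for every $\gamma$ and every $d$. The number of quantiles may then grow arbitrarily fast with $n$, or be infinite, without loss of consistency.

\section{Discussion}\label{sec:discussion}
Dependence across the covariate space does more than share information between neighboring distributions. It also determines whether a singular pyramid can account for data that have a density. Roughness at the root helps, while roughness at deep nodes with small beta parameters hurts.

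Several questions remain. We do not treat equality in (\ref{eq:threshold}), and we give no contraction rates. Theorem~\ref{thm:inconsistency} does not say that every prior beyond the threshold has inconsistent curves. In particular, we do not know whether the curves are consistent for the parameters $(m+5)^22^{-m}$ with a common correlation function. For that prior we show only that the Bayes factor fails, and only when $s<\infty$. Finally, the smoothing mechanism needs distinct design points. It says nothing about replication at a fixed finite set of covariate values.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item An, H. \& MacEachern, S. N. (2023), A process of dependent quantile pyramids, arXiv:2306.02126.
\item Anderson, T. W. (1955), The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6, 170--176.
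\item Barron, A. R. (1988), The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions, Technical Report 7, Department of Statistics, University of Illinois.
\item Birman, M. S. \& Solomyak, M. Z. (1967), Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Math. USSR-Sb.} 2, 295--317.
\item Borell, C. (1975), The Brunn--Minkowski inequality in Gauss space, \emph{Invent. Math.} 30, 207--216.
\item Camerlenghi, F., Dolera, E., Favaro, S. \& Mainini, E. (2022), Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models, arXiv:2201.12225.
\item Diaconis, P. \& Freedman, D. (1986), On the consistency of Bayes estimates, \emph{Ann. Statist.} 14, 1--26.
\item Dubins, L. E. \& Freedman, D. A. (1967), Random distribution functions, \emph{Proc. Fifth Berkeley Symp.} 2, 183--214.
\item Fabius, J. (1964), Asymptotic behavior of Bayes' estimates, \emph{Ann. Math. Statist.} 35, 846--856.
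\item Freedman, D. A. (1963), On the asymptotic behavior of Bayes' estimates in the discrete case, \emph{Ann. Math. Statist.} 34, 1386--1403.
\item Freedman, D. \& Diaconis, P. (1983), On inconsistent Bayes estimates in the discrete case, \emph{Ann. Statist.} 11, 1109--1118.
\item Hjort, N. L. \& Walker, S. G. (2009), Quantile pyramids for Bayesian nonparametrics, \emph{Ann. Statist.} 37, 105--131.
\item Koenker, R. \& Bassett, G. (1978), Regression quantiles, \emph{Econometrica} 46, 33--50.
\item Pati, D., Dunson, D. B. \& Tokdar, S. T. (2013), Posterior consistency in conditional distribution estimation, \emph{J. Multivariate Anal.} 116, 456--472.
\item Pitt, L. D. (1978), Local times for Gaussian vector fields, \emph{Indiana Univ. Math. J.} 27, 309--330.
\item Rodrigues, T., Dortet-Bernadet, J.-L. \& Fan, Y. (2019), Pyramid quantile regression, \emph{J. Comput. Graph. Statist.} 28, 732--746.
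\item Royen, T. (2014), A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, \emph{Far East J. Theor. Stat.} 48, 139--145.
\item Schaback, R. (1995), Error estimates and condition numbers for radial basis function interpolation, \emph{Adv. Comput. Math.} 3, 251--264.
\item Schwartz, L. (1965), On Bayes procedures, \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\item van der Vaart, A. W. \& van Zanten, J. H. (2008), Rates of contraction of posterior distributions based on Gaussian process priors, \emph{Ann. Statist.} 36, 1435--1463.
\item van der Vaart, A. W. \& van Zanten, J. H. (2011), Information rates of nonparametric Gaussian process methods, \emph{J. Mach. Learn. Res.} 12, 2095--2119.
\item Walker, S. (2004), New approaches to Bayesian consistency, \emph{Ann. Statist.} 32, 2028--2043.
\item Yang, Y. \& Tokdar, S. T. (2017), Joint estimation of quantile planes over arbitrary predictor spaces, \emph{J. Amer. Statist. Assoc.} 112, 1107--1120.
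\end{list}

\section*{Appendix A}
The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences. For a process $Z$ with correlation function $\lambda$, we write $\mathbb H$ for its reproducing kernel Hilbert space and $\mathbb H_1$ for the unit ball of that space. For smoothness $s<\infty$, $\mathbb H$ is the Sobolev space $H^{s+d/2}(\R^d)$ with an equivalent norm. For $s=\infty$, it embeds in each of these spaces. In (G2) and (G3), $Z$ has smoothness $s$, and $s'\in(0,s]$ is finite.

\begin{itemize}
\item[(G1)] Let $W\sim N(0,\Sigma)$, and let $A,A'$ be symmetric convex sets. Then $P(W\in A\cap A')\ge P(W\in A)P(W\in A')$ (Royen 2014). Decreasing $\Sigma$ does not decrease $P(W\in A)$ (Anderson 1955). The Cameron--Martin formula gives $P(W-b\in A)\ge e^{-b^\top\Sigma^{-1}b/2}P(W\in A)$. If $W=(Z_{x_i})$ and $b=(g(x_i))$, then $b^\top\Sigma^{-1}b\le\|g\|_{\mathbb H}^2$.

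\item[(G2)] For $R\ge1$ and $0<t\le1$,
\[
-\log P\Big(\sup_{[-R,R]^d}|Z|<t\Big)\le CR^dt^{-d/s'} .
\]
For a unit cube this follows from van der Vaart \& van Zanten (2011, Lemmas 3 and 6). Stationarity and the correlation inequality in (G1) give the general case.

\item[(G3)] Fix a cube and $A>0$, and let $t_n\le1$ satisfy $t_nn^{s'/d}\to\infty$. For large $n$, outside an event of probability $e^{-An}$, the process $Z$ lies in one of $e^{o(n)}$ fixed sets of diameter $t_n$ in the supremum norm on the cube.

Indeed, by Borell (1975), $Z$ is within $t$ of $M\mathbb H_1$ with probability at least $\Phi\big(\Phi^{-1}(P(\sup|Z|<t))+M\big)$. The logarithm of the $t$-covering number of $M\mathbb H_1$ is at most $C(M/t)^{d/(s'+d/2)}$ (Birman \& Solomyak 1967). Take $t=t_n/4$ and $M=2\sqrt{An}$, and use (G2).

\item[(G4)] Let $Z$ be a centered Gaussian element of a separable Banach space, with $P(\|Z\|<1)\ge e^{-t}$ for some $t\ge1$. Outside an event of probability $e^{-2t}$, it lies in one of $e^{12t}$ fixed balls of radius $3$ (van der Vaart \& van Zanten 2008, Theorem 2.1).
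\end{itemize}

We also use a union bound. If events $E_1,\ldots,E_n$ satisfy $P(\bigcap_{i\in J}E_i)\le q^{|J|}$ for all $J$, with $q\le1$, then
\begin{equation}\label{eq:union}
P(\text{at least }\theta n\text{ of the }E_i\text{ occur})\le2^nq^{\theta n}.
\end{equation}

\section*{Appendix B}

\noindent{\bf Proof of Lemma~\ref{lem:marginal}.}
The spectral density is positive, so the root process has a nonsingular covariance matrix at distinct points. Hence $h$ exists and is continuous on $(0,1)^n$. Given the design, the $S_i$ are independent of the root, and (\ref{eq:root}) yields (\ref{eq:pn}). Transforming to the real line and averaging over $\beta$ gives $p_n$ in general.

On $\{L_n\ge t\}$ we have $\prod_if_0\le p_n/t$. The left side of (\ref{eq:barron}) is therefore at most $\EE[\Pi(B\mid D_n)1_A]/t=\PP(A\cap B)/t$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:noise}.}
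Let $\chi$ be smooth, supported in the open ball of radius $1/2$, with $\chi(0)=1$. For $b\in\R^n$, put $g_b(x)=\sum_ib_i\chi((x-x_i)/\rho_i)$. The summands have disjoint supports. Thus $g_b(x_i)=b_i$, and for each integer $k\ge0$,
\[
\|g_b\|_{H^k}^2\le C_k\sum_ib_i^2\rho_i^{d-2k}.
\]
Interpolation of the linear map $b\mapsto g_b$ extends this bound to $k=s+d/2$. By (G1), $b^\top\Sigma^{-1}b\le C\sum_ib_i^2\rho_i^{-2s}$. Inverting this matrix inequality proves the lemma. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:link}.}
(a) Put $v=\psi(z)$ and $w=\Phi^{-1}(v)$, so that $dw/dz=\phi(z)/\{\Psi'(v)\phi(w)\}$. Let $a$ be the first beta parameter. As $z\to-\infty$, we have $\phi(z)\sim|z|\Psi(v)$, $\Psi'(v)\sim a\Psi(v)/v$, $\phi(w)\sim|w|v$ and $z^2\sim aw^2$. Hence $dw/dz\to a^{-1/2}$. The other tail is similar, and the derivative is continuous.

(b) For $a\ge1$, $\Psi$ is concave on $[\frac12,1]$, so $\Psi(\frac12+t)-\frac12\ge t$. For $a\le1$, we have $\Psi'\ge\Gamma(2a)/\Gamma(a)^2\ge a/2$. Both claims follow from symmetry and $\phi<1/2$.

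(c) On $(0,\bar a]$, $\Gamma(2a)/\Gamma(a)^2$ is comparable to $a$. It follows that $\Psi(\eta)\ge c$ and that $\Psi'\le Ca$ on $[\eta,1-\eta]$. The first bound confines $z$ to a fixed interval. There $|z|\le C|\Phi(z)-\frac12|\le Ca|\psi(z)-\frac12|$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lem:lower}.}
Choose a finite $s'\le s$ for which (\ref{eq:threshold}) still holds. Then choose $\kappa,\delta>0$ with
\begin{equation}\label{eq:kappa}
s_0(1/d+\delta)+2\delta<\kappa,\qquad d\delta+\kappa(1+\gamma d/s')<1 .
\end{equation}
This is possible because $(s_0/d)(1+\gamma d/s')<1$.

\medskip
\emph{Step 1: ordinary and exceptional observations.}
Put
\[
\mathcal X_n=[-n^\delta,n^\delta]^d,\qquad\rho_i=\min\big(n^{-1/d},\min_{j\ne i}\|X_i-X_j\|\big),\qquad T_i=-\log\Lambda(Y_i).
\]
By the assumptions on $G$ and the Borel--Cantelli lemma, almost surely for large $n$, all $X_i$ lie in $\mathcal X_n$ and all $\rho_i\ge n^{-4/d}$.

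Among the first $2^{k+1}$ design points, the expected number with a neighbor within $2^{-k(1/d+\delta)}$ is at most $C2^{k(1-d\delta)}$. Markov's inequality and the Borel--Cantelli lemma, applied along $k$, show that eventually at most $n^{1-d\delta/2}$ indices have $\rho_i<n^{-1/d-\delta}$.

Call $i$ \emph{ordinary} if $\rho_i\ge n^{-1/d-\delta}$ and $T_i\le\delta\log n$, and \emph{exceptional} otherwise. Since $E_0T_1^2<\infty$, the strong law gives $\sum_{i\le n}T_i^21\{T_i>\delta\log n\}=o(n)$. Therefore, almost surely,
\begin{equation}\label{eq:exceptional}
\sum_{i\text{ exceptional}}(\log n+T_i)^2=o(n).
\end{equation}
From now on the data are fixed, and probabilities refer to the prior.

\medskip
\emph{Step 2: a target for the top of the pyramid.}
Fix $\eta\in(0,1)$ and let $K=E_0\log f$. Truncating $\log f$ and approximating it boundedly in measure gives a continuous, compactly supported function $u_0$ on $\R^d\times[0,1]$ with
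\[
E_0u_0-\iint(e^{u_0}-1)\,dy\,dG\ge K-\eta .
\]
Put $g=e^{u_0}/\int e^{u_0}dy$. As $\log t\le t-1$, we have $E_0\log g\ge K-\eta$. The density $g$ is uniformly continuous, bounded away from zero and infinity, and equal to one for $x$ outside a compact set.

Let $\zeta_\epsilon(x)$ be the values of $Z_{x,\epsilon}$ that reproduce the quantiles of $g(\cdot\mid x)$. Each $\zeta_\epsilon$ is continuous, and constant outside a compact set. At these values the $L$-level density is the average of $g$ over each cell, which tends to $g$ uniformly as $L\to\infty$. We can therefore fix $L\ge2$ and $t_0>0$ with the following properties.
\begin{itemize}
\item Nodes of depth at least $L$ have midpoint splits and symmetric betas, and $\prod_{l\ge L}(1+2l^{-2})\le e^\eta$.
\item For every $x$, if $|Z_{x,\epsilon}-\zeta_\epsilon(x)|\le2t_0$ for all $|\epsilon|<L$, then the $L$-level density at $x$ is at least $e^{-\eta}g(\cdot\mid x)$.
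\end{itemize}

Say that a node of depth $l\ge L$ is \emph{held at $x$} if $|Z_{x,\epsilon}|\le r_l$, where $r_l=c_0l^{-2}2^{-\gamma l}$. By Lemma~\ref{lem:link}(b), a held node has $|V_{x,\epsilon}-\frac12|\le l^{-2}$. Suppose that the top nodes are within $2t_0$ of their targets, and that all ancestors of $\epsilon$ of depth at least $L$ are held at $x$. Then, for $|\epsilon|\ge L$,
\begin{equation}\label{eq:held}
|I_\epsilon|/|C_{x,\epsilon}|\ge e^{-2\eta}g(y\mid x)\quad(y\in C_{x,\epsilon}),\qquad\text{and so}\qquad|C_{x,\epsilon}|\le C2^{-|\epsilon|}.
\end{equation}

\medskip
\emph{Step 3: smoothing by the root.}
Let $\Sigma$ be the covariance matrix of the root process at the design points. By Lemma~\ref{lem:noise}, for a small $c_1>0$ the numbers $\nu_i=c_1\rho_i^{s_0}$ satisfy $\mathrm{diag}(\nu_i^2)\preceq\Sigma/2$. We may thus write
\[
Z_{X_i,\emptyset}=W_i+\nu_i\xi_i ,
\]
where the $\xi_i$ are independent standard normal variables, and $W$ is an independent centered Gaussian vector with covariance between $\Sigma/2$ and $\Sigma$.

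Given $W$ and the non-root processes, the pairs $(S_i,\xi_i)$ are independent. Let $H_i$ be the conditional law of $S_i$. It is the pyramid at $X_i$ with root fraction $1/2$. Formula (\ref{eq:pn}) becomes
\begin{equation}\label{eq:product}
p_n=\EE\prod_i\pi_i,\qquad\pi_i=\int k_i(u)\,H_i(du),\qquad k_i(u)=\frac{\phi(z_i(u))}{\nu_i\,\psi_\emptyset'(W_i+\nu_iz_i(u))\,\Lambda(u)} .
\end{equation}
Here $z_i(u)$ solves $\psi_\emptyset(W_i+\nu_iz)=v(u,Y_i)$, and $k_i(u)=0$ if there is no solution. Let $u_i$ be the unique point with $z_i(u_i)=0$.

Choose $A$ with $P(|\xi_1|\le A)\ge e^{-\eta}$. We claim that there are constants $\theta,c>0$ such that, whenever $|W_i-\zeta_\emptyset(X_i)|\le t_0$,
\begin{equation}\label{eq:kernel}
|z_i(u)|\le A,\quad|u'-u|\le\theta\nu_i\Lambda(Y_i)\quad\Longrightarrow\quad k_i(u')\ge e^{-\eta}k_i(u)\ge c .
\end{equation}
To see this, note that (\ref{eq:root}) gives $\Lambda(u)\ge\Lambda(Y_i)/2$. Hence both $\Lambda(u')/\Lambda(u)-1$ and $v(u',Y_i)-v(u,Y_i)$ are $O(\theta\nu_i)$. The point $W_i+\nu_iz_i(u)$ stays in a fixed compact interval, and $\psi_\emptyset'$ is smooth and positive. So $z_i(u')-z_i(u)=O(\theta)$ and $k_i(u')/k_i(u)=1+O(\theta)$. The last inequality in (\ref{eq:kernel}) holds because $\nu_i$, $\psi_\emptyset'$ and $\Lambda$ are bounded.

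\medskip
\emph{Step 4: an event of probability $e^{-o(n)}$.}
Put $m=\lceil\kappa\log_2n\rceil$. For ordinary $i$, let $m_i=m$. For exceptional $i$, let $m_i=\lceil C_1(\log n+T_i)\rceil\ge m$. If $C_1$ is large, then Step 1 and (\ref{eq:kappa}) give
\begin{equation}\label{eq:resolution}
\max_i\ 2^{-m_i}/\{\nu_i\Lambda(Y_i)\}\to0 .
\end{equation}
Let $E$ be the event that
\begin{enumerate}
\item[(i)] $|W_i-\zeta_\emptyset(X_i)|\le t_0$ for all $i$;
\item[(ii)] $|Z_{x,\epsilon}-\zeta_\epsilon(x)|\le t_0$ for all $x\in\mathcal X_n$ and $1\le|\epsilon|<L$;
\item[(iii)] every node with $L\le|\epsilon|<m$ is held at every $x\in\mathcal X_n$;
\item[(iv)] for each exceptional $i$ and $m\le l<m_i$, the node of depth $l$ whose $H_i$-cell contains $u_i$ is held at $X_i$. Ties are broken to the left.
\end{enumerate}

On $\mathcal X_n$, each $\zeta_\epsilon$ with $|\epsilon|<L$ is within $t_0/2$ of an element of $\mathbb H$ with squared norm $O(n^{d\delta})$. Its compactly supported part can be approximated by a fixed element, because translates of $\lambda$ span a dense subspace of $C_0(\R^d)$. Its constant part is approximated by a multiple of the convolution $\lambda*1_{2\mathcal X_n}$, whose squared norm is at most $|2\mathcal X_n|\int\lambda$. By (G1), (G2) and the bounds on the covariance of $W$, events (i) and (ii) have probability at least $\exp(-Cn^{d\delta})$.

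By (G2) and (\ref{eq:kappa}), minus the log probability of (iii) is at most
\[
Cn^{d\delta}\sum_{L\le l<m}2^lr_l^{-d/s'}=o(n).
\]

For (iv), reveal the processes one depth at a time. The nodes to be held at depth $l$ are determined by $W$ and the nodes of smaller depth. Given these, the constraints at depth $l$ are symmetric and convex. By (G1), they hold together with probability at least the product of their separate probabilities, each of which is at least $cr_l\ge e^{-Cl}$. Thus (iv) has conditional probability at least $\exp(-C\sum_{i\text{ exceptional}}m_i^2)$. With (\ref{eq:exceptional}), we obtain $\PP(E)\ge e^{-o(n)}$.

\medskip
\emph{Step 5: the likelihood on $E$.}
Changing the root fraction from $\psi_\emptyset(W_i)$ to $1/2$ multiplies cell lengths by bounded factors. The length bound in (\ref{eq:held}) therefore applies to the $H_i$-cells whose ancestors are constrained by $E$.

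If $i$ is exceptional, the $H_i$-cell of depth $m_i$ containing $u_i$ has length at most $C2^{-m_i}$ and mass at least $c2^{-m_i}$. By (\ref{eq:kernel}) and (\ref{eq:resolution}), $\pi_i\ge c2^{-m_i}$.

If $i$ is ordinary, let $\bar H_i$ spread the mass of each $H_i$-cell of depth $m$ uniformly over that cell. Applying (\ref{eq:kernel}) within each cell gives
\[
\pi_i\ge e^{-\eta}\int_{|z_i(u)|\le A}k_i(u)\,\bar H_i(du)=e^{-\eta}\int_{-A}^Af^m_{i,z}(Y_i)\,\phi(z)\,dz .
\]
Here $f^m_{i,z}$ is the $m$-level density at $X_i$ with root fraction $\psi_\emptyset(W_i+\nu_iz)$, and the equality is the change of variable $z=z_i(u)$. For large $n$ we have $\nu_iA\le t_0$, so (\ref{eq:held}) gives $\pi_i\ge e^{-4\eta}g(Y_i\mid X_i)$.

Restrict the expectation in (\ref{eq:product}) to $E$. Since $\log g$ is bounded, (\ref{eq:exceptional}) yields
\[
\log p_n\ge\sum_{i\le n}\log g(Y_i\mid X_i)-4\eta n-o(n).
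\]
By the strong law, $\liminf n^{-1}\log p_n\ge K-5\eta$. Let $\eta\to0$ along a sequence. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:consistency}.}
(a) Fix $\beta$ and pass to the uniform scale. The log density changes by at most $C(1+Y^2+\|X\|^2)$, and $-\log\Lambda$ of the transformed response obeys the same bound. So Lemma~\ref{lem:lower} applies. For every $\eta>0$, the ratio $L_{n,\beta}$ for this fixed $\beta$ satisfies $e^{\eta n}L_{n,\beta}\to\infty$ almost surely. Since $L_n$ is the prior average of $L_{n,\beta}$, Fubini's theorem and Fatou's lemma give $e^{\eta n}L_n\to\infty$ almost surely. The bound $\limsup n^{-1}\log L_n\le0$ follows from $E_0L_n\le1$.

(b) By monotonicity, the supremum in $\Delta$ is at most the sum over a finite grid of levels $\tau_\epsilon$, plus the mesh of the grid. It is therefore enough to treat
\[
B=\Big\{\int_{\mathcal K}|F_{0,x}(q(x))-\tau|\,dG(x)>\delta\Big\},\qquad q(x)=Q^{\R}_x(\tau),
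\]
for one level $\tau=\tau_\epsilon$, one cube $\mathcal K$ and arbitrary $\delta>0$.

The value $Q_x(\tau)$ is the probability that a walk down the tree, turning left at each node $\epsilon'$ with probability $V_{x,\epsilon'}$, ends to the left of $\tau$. So it is the standard Gaussian measure of a fixed union of orthants, translated by the finite vector $(\Phi^{-1}(V_{x,\epsilon'}))_{|\epsilon'|\le|\epsilon|}$. By the Neyman--Pearson lemma, $\Phi^{-1}$ of the Gaussian measure of a translated set is $1$-Lipschitz in the translation. With Lemma~\ref{lem:link}(a), $\Phi^{-1}(Q_x(\tau))$ is a Lipschitz function of finitely many $Z_{x,\epsilon'}$.

By dominated convergence, choose $t>0$ with
\[
\int\sup_y\{F_{0,x}(y+t)-F_{0,x}(y)\}\,dG(x)\le\delta/2 .
\]
Apply (G3), and cover $\{\|\beta\|\le n\}$ by polynomially many small balls. Outside prior probability $e^{-n}$, the curve $q$ then lies in one of $e^{o(n)}$ sets of diameter $t$ in the supremum norm on $\mathcal K$. In each set that meets $B$, choose a curve $\tilde q$ from $B$. Put $\mathcal K_+=\{x\in\mathcal K:F_{0,x}(\tilde q(x))>\tau\}$ and
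\[
\mathcal S=\{(x,y):x\in\mathcal K_+,\ y>\tilde q(x)-t\}\cup\{(x,y):x\in\mathcal K\setminus\mathcal K_+,\ y\le\tilde q(x)+t\}.
\]
Every parameter whose curve lies in this set gives $\mathcal S$ probability at least
\[
(1-\tau)G(\mathcal K_+)+\tau G(\mathcal K\setminus\mathcal K_+)\ge P_0(\mathcal S)+\delta/2 .
\]
Let $A_n$ be the event that every such $\mathcal S$ has empirical frequency at most $P_0(\mathcal S)+\delta/4$. Hoeffding's inequality gives $P_0(A_n^c)\le e^{-cn}$ and $\PP(A_n\cap B)\le e^{-cn}$ for large $n$. Use (\ref{eq:barron}) with threshold $e^{-cn/2}$, together with part (a) and the Borel--Cantelli lemma. Almost surely, $\Pi(B\mid D_n)\le e^{-cn/4}$ for large $n$.

(c) We use a square-root martingale, as in Walker (2004). Let $R_i=\iint(\hat f_if_0)^{1/2}dy\,dG$. Under $P_0$, the sequence $L_n^{1/2}/\prod_{i\le n}R_i$ is a nonnegative martingale, and hence almost surely bounded. So
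\[
\sum_{i\le n}(1-R_i)\le-\sum_{i\le n}\log R_i\le-\tfrac12\log L_n+O(1)=o(n).
\]

For a finite DQP, count the nodes of depth at least $M_n$ as held. The proof of Lemma~\ref{lem:lower} is unchanged once $M_n\ge L$, and the tests in (b) involve only finitely many nodes. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:inconsistency}.}
Work on the uniform scale, where the true density is one and $L_n=p_n$. Let $B=\{\int Q_x(\frac12)dx\ge\frac14\}$. By (\ref{eq:reverse}), there are a finite $s'\le s_0$ and a number $\kappa\ne1$ with
\[
(1+\gamma d/s)^{-1}<\kappa<s'/d .
\]
If $\kappa<1$, then $s<\infty$ and $\gamma\kappa>(1-\kappa)s/d$.

Put $\theta=1/100$. Choose $\eta\in(0,\theta)$ with $2(6\eta)^\theta\le e^{-4}$, and an integer $k$ with $2^{-k}\le\eta$. By Lemma~\ref{lem:link}(c), there is $C_*$ such that, for $a\le1$, the relation $\psi(z)\in[\eta/k,1-\eta/k]$ implies $|z|\le C_*a$. Choose $c_0\le1$ with $kC_*c_0\le\eta$.

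We choose the parameters in stages, starting from $a_\emptyset=1$. Suppose that they are fixed at all depths below $\ell$. For large $n$, put $m=\lfloor\kappa\log_2n\rfloor$. Give the parameter $a=c_02^{-\gamma m}$ to the nodes in the left half of the tree with $m\le|\epsilon|<m+k$, and call these nodes the \emph{block}. Provisionally \emph{freeze} every other node of depth at least $\ell$, by setting $V_{x,\epsilon}=1/2$.

\medskip
\emph{Step 1: a lower bound for $p_n$.}
The space $\mathbb H$ of the root contains a function that is below $-1$ on $[0,1]^d$. Shifting by $C\sqrt{\log n}$ times this function shows that $\sup_xV_{x,\emptyset}\le n^{-2}$ with probability at least $n^{-C}$. With probability not depending on $n$, the unfrozen fractions in the right half are so close to $1/2$ that the density above the median is at least $1/4$. Hence $p_n\ge cn^{-C}4^{-n}$ when $\min_iY_i>n^{-2}$, and
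\begin{equation}\label{eq:five}
P_0(p_n>5^{-n})\to1 .
\end{equation}

\medskip
\emph{Step 2: a test.}
The curves $q_j(x)=Q_x(j2^{-m})$ are Lipschitz functions of the processes of depth below $\ell$, with a constant not depending on $m$. As $\kappa<s'/d$, (G3) applies. Outside probability $e^{-4n}$, the system $(q_j)$ is uniformly within $\eta2^{-m-1}$ of one of $e^{o(n)}$ fixed ordered systems $(\tilde q_j)$. Below we use only the weaker tolerance $\eta2^{-m}$.

The \emph{margins} of a cell are its two end pieces of relative length $\eta$. For each fixed system, enlarge the margins of all its cells by $\eta2^{-m}$ at both ends, and let $\mathcal S\subset[0,1]^{d+1}$ be their union over $x$. Its volume is at most $6\eta$. Write $\tilde q$ for the median curve of the system. Let $A_n$ be the event that, for every fixed system,
\[
\#\{i:(X_i,Y_i)\in\mathcal S\}<\theta n,\qquad\#\{i:Y_i<\tilde q(X_i)-\eta\}\ge n\Big(\int\tilde q\,dx-\eta-\theta\Big).
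\]
By (\ref{eq:union}) and Hoeffding's inequality, $P_0(A_n)\to1$.

\medskip
\emph{Step 3: the probability of $A_n\cap B$ under the prior.}
Suppose that $A_n\cap B$ occurs and that $(q_j)$ is close to a fixed system. Then at least $n(\frac14-2\eta-2\theta)>3\theta n$ observations have $U_i<1/2$ and lie outside the margins of their cell of depth $m$.

Put $\rho=(2^m/n)^{1/d}/\log n$ if $\kappa<1$, and $\rho=\infty$ if $\kappa>1$. Call $i$ \emph{isolated} if no $j<i$ has both $\|X_i-X_j\|<\rho$ and $U_j$ in the same interval of depth $m$ as $U_i$. Each of the observations just counted satisfies one of the following:
\begin{enumerate}
\item[(i)] it is not isolated;
\item[(ii)] it is isolated, and $V_{X_i,\epsilon}\in[\eta/k,1-\eta/k]$ at some block node on the path of $U_i$;
\item[(iii)] the path of $U_i$ enters the longer child cell at all $k$ block nodes.
\end{enumerate}
Indeed, suppose that all $k$ fractions lie outside $[\eta/k,1-\eta/k]$. Each move to a longer child then trims at most $\eta/k$ of the cell of depth $m$ from one end. The first move to a shorter child therefore lands in a margin.

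We apply (\ref{eq:union}) to each case. Given the earlier pairs $(X_j,U_j)$, case (i) has probability at most $n2^{-m}\min(1,C\rho^d)\to0$. Given the processes and the design, the events (iii) are independent, with probability at most $2^{-k}$.

For (ii), condition on all pairs $(X_j,U_j)$. Isolated observations that share a block node are at least $\rho$ apart. If $\kappa>1$, they share no block node, so a given set $J$ of them satisfies (ii) with probability at most $(kC_*a)^{|J|}\le\eta^{|J|}$. If $\kappa<1$, Lemma~\ref{lem:noise} bounds the joint Gaussian density and gives $(Cka/\rho^s)^{|J|}$. Here $a/\rho^s\to0$, because $\gamma\kappa>(1-\kappa)s/d$.

For large $n$, each case thus occurs $\theta n$ or more times with probability at most $e^{-4n}$. Consequently $\PP(A_n\cap B)\le4e^{-4n}$.

\medskip
\emph{Step 4: unfreezing.}
At stage $j$, fix $n=n_j>n_{j-1}$ so large that these bounds hold and that $P_0(A_n^c)+P_0(p_n\le5^{-n})<1/j$. For an integer $\ell'>m+k$, give every frozen node of depth below $\ell'$ the parameter $a_\epsilon=\ell'$, and let the deeper parameters be arbitrary.

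As $\ell'\to\infty$, the fraction at each formerly frozen node tends to $1/2$, uniformly in $x$, almost surely. The provisional quantile function is Lipschitz in $\tau$, uniformly in $x$. By monotonicity, $Q_x(\tau)$ therefore tends to its provisional value, uniformly in $x$, in $\tau$ and in the deeper fractions.

For large $\ell'$, the curves $q_j$ move by less than $\eta2^{-m-1}$ outside probability $e^{-4n}$. Step 3 does not use the nodes below the block, so it now gives $\PP(A_n\cap B)\le5e^{-4n}$. The integrand in (\ref{eq:pn}) is nonnegative and lower semicontinuous in $(S_1,\ldots,S_n)$. By Fatou's lemma, the lower limit of $p_n$ as $\ell'\to\infty$ is at least its provisional value, uniformly in the deeper parameters. Hence, for large $\ell'$, we still have $P_0(A_n^c)+P_0(p_n\le5^{-n})<1/j$, whatever is chosen later.

Fix such an $\ell'$ and begin the next stage with $\ell=\ell'$. The resulting parameters satisfy (\ref{eq:a}), and (\ref{eq:barron}) gives
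\[
E_0\Pi(B\mid D_{n_j})\le1/j+5^{n_j+1}e^{-4n_j}\to0 .\qquad\blacksquare
\]

\bigskip
\noindent{\bf Proof of Theorem~\ref{thm:bf}.}
Condition (\ref{eq:a}) holds with every exponent larger than $\gamma$, and (\ref{eq:threshold}) is a strict inequality. So part (a) follows from Theorem~\ref{thm:consistency}(a) and the strong law.

For (b), work on the uniform scale, where $\mathrm{BF}_n=p_n$. Let $P_*$ be the law of uniform data on $[0,1]^{d+1}$, with expectation $E_*$. Put $N_l=2^la_l^{-d/s}$, so that $N_{l+1}/N_l\to2^{1+\gamma d/s}$. By (\ref{eq:reverse}), there is $\omega>2$ with
\begin{equation}\label{eq:omega}
\omega^{d/s}\le\omega^{d/s_0}<2^{1+\gamma d/s}.
\end{equation}
We will choose small constants $\delta$, $\eta$ and $\theta$, in that order. Let $m$ be the largest integer with $N_m\le\theta n$. Then $N_m\ge c\theta n$. Let $B$ be the event that
\[
\int\sum_{|\epsilon|=m+1}\big||C_{x,\epsilon}|-2^{-m-1}\big|\,dx\le\delta .
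\]

\medskip
\emph{Step 1: $B$ has exponentially small prior probability.}
If a cell of depth $m$ has fraction $V$ and children of lengths $w_0,w_1$, then
\[
2^{-m}|V-\tfrac12|\le|w_0-2^{-m-1}|+|w_1-2^{-m-1}| .
\]
So on $B$, the average of $|V_{x,\epsilon}-\frac12|$ over $x$ and $|\epsilon|=m$ is at most $\delta$.

Let $J=\lceil a_m^{-1/s}\rceil$. For $x\in[0,1/J)^d$, consider the $N=2^mJ^d\ge N_m$ pairs consisting of a node of depth $m$ and a point of the grid $x+J^{-1}\{0,\ldots,J-1\}^d$. Let $R(x)$ be the proportion of pairs with $|V-\frac12|\le4\delta$. By Lemma~\ref{lem:link}(c), such a pair has $|Z|\le C\delta a_m$. By Lemma~\ref{lem:noise}, the $N$ Gaussian values have covariance at least $cJ^{-2s}\ge c'a_m^2$ times the identity. For small $\delta$, (\ref{eq:union}) gives
\[
\PP(R(x)\ge\tfrac12)\le2^N(C\delta)^{N/2}\le e^{-N}.
\]
On $B$, the average of $R$ is at least $3/4$, so $R\ge1/2$ on at least half of $[0,1/J)^d$. Markov's inequality gives $\PP(B)\le2e^{-N_m}$.

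\medskip
\emph{Step 2: covering the curves.}
Write $q_j(x)=Q_x(j2^{-m-1})$. Changing one fraction $V_{x,\epsilon}$ of depth $l$ by at most $e_l$ moves fewer than $2^{m+1-l}$ of the $q_j(x)$, each by at most $e_l|C_{x,\epsilon}|$. The cell lengths at each depth sum to one. Changing one depth at a time, we find that two pyramids whose fractions of depth $l$ differ by at most $e_l$ satisfy
\begin{equation}\label{eq:move}
\sum_j|q_j(x)-q_j'(x)|\le\sum_{l\le m}2^{m+1-l}e_l .
\end{equation}

Regard the processes of depth at most $m$ as one Gaussian element, with norm
\[
\|Z\|=\max_{|\epsilon|\le m}\ \sup_{x\in[0,1]^d}\frac{\omega^{m-|\epsilon|}\,|Z_{x,\epsilon}|}{\eta\,a_{|\epsilon|}} .
\]
The $a_l$ take only finitely many values above one, so by Lemma~\ref{lem:link} each $\psi_\epsilon$ is $(C/a_{|\epsilon|})$-Lipschitz. As $\omega>2$, the left side of (\ref{eq:move}) is at most $C_2\eta$ for any two elements at distance at most $6$, with $C_2$ free of $\eta$ and $m$. Choose $\eta\le\delta^2/(256C_2)$ with $\eta\sup_la_l\le1$. By (G2) and (\ref{eq:omega}),
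\[
-\log\PP(\|Z\|<1)\le C\eta^{-d/s_0}\Big(\omega^{md/s_0}+\sum_{l\le m}N_l\,\omega^{(m-l)d/s}\Big)\le C_\eta N_m\le C_\eta\theta n .
\]
Put $t=C_\eta\theta n$. By (G4), outside probability $e^{-2t}$, the element lies in one of $e^{12t}$ balls of radius $3$.

\medskip
\emph{Step 3: a test.}
In each ball that meets $B^c$, choose a representative from $B^c$. Call its cells of depth $m+1$ \emph{short} if their length is below $2^{-m-1}$. Averaged over $x$, the mass of the short cells exceeds their total length by more than $\delta/2$. Enlarge each short cell by $\delta2^{-m-1}/16$ at both ends, and let $\mathcal S\subset[0,1]^{d+1}$ be the union over $x$. The enlargement adds volume at most $\delta/8$.

Take any other pyramid in the same ball. At each $x$, its cells with an endpoint displaced by more than $\delta2^{-m-1}/16$ have total mass at most $32C_2\eta/\delta\le\delta/8$. This pyramid therefore gives $\mathcal S$ probability at least $P_*(\mathcal S)+\delta/4$.

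Let $A_n$ be the event that every such $\mathcal S$ has empirical frequency at most $P_*(\mathcal S)+\delta/8$. Choose $\theta$ with $12C_\eta\theta\le\delta^2/64$. Hoeffding's inequality gives
\[
P_*(A_n^c)\le e^{-n\delta^2/64},\qquad\PP(A_n)\le2e^{-N_m}+e^{-2t}+e^{-n\delta^2/32}.
\]
For some $c>0$ and all large $n$, both are at most $e^{-4cn}$. The Cauchy--Schwarz inequality, applied on $A_n$ and on $A_n^c$, gives $E_*p_n^{1/2}\le2e^{-2cn}$.

Finally, let $f$ be the true density on the uniform scale, so that $E_0\log f=K(f_0)<c$. Then
\[
P_0\Big(p_n\ge e^{-cn},\ \prod_if(Y_i\mid X_i)\le e^{cn}\Big)\le e^{cn}P_*(p_n\ge e^{-cn})\le2e^{-cn/2}.
\]
By the strong law, the product is eventually below $e^{cn}$. The Borel--Cantelli lemma shows that $p_n<e^{-cn}$ for all large $n$, almost surely. $\blacksquare$

\end{document}
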